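\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsfonts,mathtools,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}

\title{A Short Proof of Low-Regret Recommendation in Unknown Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A moderator repeatedly recommends actions to $n$ agents who play an unknown game with $M$ action profiles, and sees only the actions they take. Alanqary, Baba, Wu and Bayen showed that the agents' total incentive to deviate over $T$ rounds can be held to $O(nM\log T)$, under both best-response and quantal-response feedback. We give a half-page proof of this theorem. The moderator multiplies the weight of each candidate utility function by one plus the gain it attributes to the observed deviation, and recommends a correlated equilibrium of the weighted average game. The total weight then never grows, while the weight near the true utility grows exponentially with the regret. The only result we quote is that correlated equilibria exist. The bound has explicit constants and holds for each agent, at every horizon and on every trajectory.
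\end{abstract}

\section{Introduction}
\label{sec:intro}

A platform that suggests routes, bids or prices cannot force its users to comply, and it rarely knows their payoffs. All it learns from a rejected suggestion is that the user found another action at least as good, given what the others were expected to do. Alanqary, Baba, Wu and Bayen \cite{ABWB} model the platform as the moderator of an unknown normal-form game, and define its regret as the agents' accumulated gain from deviating. Their central question is how such a moderator can obtain compliance. They answer it with an algorithm whose regret is linear in the size of the game and logarithmic in time.

Their proof is a reduction to a cutting-plane theorem of Gollapudi et al.\ \cite{GGKMPS}, which carries the difficulty. That theorem rests on Gr\"unbaum's inequality, adapted to padded convex bodies, and on a division of the rounds according to the width of the body. Newer algorithms could take its place, at the price of an analysis of matrix potentials. This leads to our question:
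\begin{center}
\emph{Can the regret bound be read off directly from the inequalities\\ that define a correlated equilibrium?}
\end{center}

\paragraph{Our contributions}
We show that it can. Let $n$ be the number of agents, $M$ the number of action profiles and $T$ the number of rounds. We prove the regret theorem of \cite[Theorems 3 and 8]{ABWB} in the following form.

\begin{theorem}[Informal regret bound]
The moderator can guarantee regret $O(nM\log T)$ under best-response (BR) and quantal-response (QR) feedback. Each agent contributes $O(M\log T)$ on every trajectory.
\end{theorem}

From \cite{ABWB} we keep the idea of recommending a correlated equilibrium of a guessed game. We change the rule that produces the guess, so the guarantee is attained by a different algorithm. The analysis consists of an upper and a lower bound on one integral over a cube. It uses linearity, the volume of a smaller cube, and the inequality $1+r\ge 2^r$ on $[0,1]$.

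The hypotheses are also milder. We need a bound on each utility difference, where \cite{ABWB} bound the Euclidean norm of the vector of all of them. The algorithm knows neither this bound nor the horizon.

The learnability results of \cite{ABWB} are independent of the regret theorem. Appendix~\ref{app:learnability} gives short direct proofs of them. We do not revisit their binary-search procedure for estimating utilities.

\subsection{Related work}

\paragraph{Contextual search and inverse optimization}
Gollapudi et al.\ \cite{GGKMPS} obtained regret $O(d\log T)$ for learning a linear objective in $\R^d$ from a user's choices. Sakaue et al.\ \cite{STBO} matched this rate with the online Newton step, and Sakaue \cite{Sak26a} simplified their method to a second-order perceptron. His analysis combines the Sherman--Morrison formula, the elliptical potential lemma, a Cauchy--Schwarz step and a quadratic inequality for the regret. Our proof needs none of these.

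Bounds independent of $T$ are now known for that problem. Dewasurendra \cite{Dew} and Cai et al.\ \cite{Cai} obtain $O(d)$, and Sakaue \cite{Sak26b} and Gupta et al.\ \cite{Gup} obtain $O(\sqrt d)$. Inserting the algorithm of \cite{Cai} into the reduction of \cite{ABWB} removes the factor $\log T$. Its analysis requires a contraction lemma, a matrix trace inequality and an induction. Our aim is the simplest proof of the bound of \cite{ABWB}; we do not improve on these rates or on the running times of \cite{Sak26a,Cai}.

\paragraph{Density updates and universal portfolios}
The closest earlier technique is that of Paes Leme, Podimata and Schneider \cite{PPS} for corruption-robust contextual search. They query the centroid of a density, multiply the density by an affine function equal to one at the centroid, and follow the mass near the hidden point. Our update is a homogeneous variant of theirs, and it has the form of Cover's universal portfolio \cite{Cover}. Bounding the integral from below by shrinking the whole domain toward the comparator is the argument of Blum and Kalai \cite{BK}; see also \cite{HAK}.

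What we add is the observation that the incentive to deviate can itself serve as the rate of return. The equilibrium constraints then say exactly that the total weight cannot grow, and the agents' behavior says that the true utility never loses weight. No centering, learning rate or perturbation estimate is needed.

\paragraph{Equivalence of games}
Morris and Ui \cite{MU} use duality to characterize games with the same best responses or the same better responses. The notions of indistinguishability in Appendix~\ref{app:learnability} are these two equivalence relations.

\section{Model and preliminaries}
\label{sec:model}

We work in the model of \cite{ABWB}. Agent $i\in[n]$ has a finite action set $A_i$ and a utility function $u_i\in\R^A$, where $A=\prod_iA_i$ and $M=|A|$. Let $\Delta(A)$ be the set of distributions on $A$. For $\bx\in\Delta(A)$, actions $a_i,a_i'\in A_i$ and any candidate utility $v\in\R^A$, the \emph{incentive to deviate} from $a_i$ to $a_i'$ is
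\begin{equation}
\label{eq:incentive}
\varphi_i^{v}(a_i,a_i',\bx)=\sum_{\ba_{-i}\in A_{-i}}\bx(a_i,\ba_{-i})\,\big[v(a_i',\ba_{-i})-v(a_i,\ba_{-i})\big].
\end{equation}
This quantity is linear in $v$. It lies in $[-1,1]$ whenever $v$ belongs to the cube $\K=[0,1]^A$. We write $\varphi_i=\varphi_i^{u_i}$ for the true incentive.

\begin{definition}
\label{def:CE}
A distribution $\bx\in\Delta(A)$ is a correlated equilibrium (CE) of the game $(v_1,\dots,v_n)$ if $\varphi_i^{v_i}(a_i,a_i',\bx)\le0$ for all $i\in[n]$ and $a_i,a_i'\in A_i$.
\end{definition}

Every finite game has a CE \cite{HS}, and one can be found by linear programming.

\paragraph{Recommendations in unknown games.}
The moderator knows only the action sets. In round $t$ it announces a mechanism $\bx^{(t)}\in\Delta(A)$, draws $\ba^{(t)}\sim\bx^{(t)}$, and tells each agent $i$ the action $a_i^{(t)}$ in private. It then sees the profile $\ba^{\star(t)}$ that is played.

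\paragraph{Choice models.}
Suppose agent $i$ is told $a_i$ under $\bx$. In the BR model the agent plays a maximizer of $\varphi_i(a_i,\cdot,\bx)$. In the QR model the agent draws among the actions $a_i'$ with $\varphi_i(a_i,a_i',\bx)\ge0$, with probabilities proportional to $\exp(\beta\varphi_i(a_i,a_i',\bx))$ for some $\beta\ge 0$. Since $\varphi_i(a_i,a_i,\bx)=0$, both models satisfy
\begin{equation}
\label{eq:improving}
\varphi_i\big(a_i^{(t)},a_i^{\star(t)},\bx^{(t)}\big)\ge0\qquad\text{for all $i$ and $t$.}
\end{equation}
We use nothing else about the agents' behavior.

\paragraph{Regret.}
The regret of an algorithm $\mathcal A$ is
\[
\operatorname{Reg}(\mathcal A)=\mathbb E\left[\sum_{t=1}^T\sum_{i=1}^n\varphi_i\big(a_i^{(t)},a_i^{\star(t)},\bx^{(t)}\big)\right].
\]
It scales with the utilities, so we fix $C>0$ such that
\begin{equation}
\label{eq:scale}
|u_i(a_i',\ba_{-i})-u_i(a_i,\ba_{-i})|\le C\qquad\text{for all } i,\ a_i,\ a_i',\ \ba_{-i}.
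\end{equation}
In \cite{ABWB}, the utility differences from one reference action per agent are assumed to form a vector of Euclidean norm at most $1$. Every nonzero difference in \eqref{eq:scale} is, up to sign, a coordinate of that vector or a difference of two of its coordinates. Their normalization therefore gives \eqref{eq:scale} with $C=\sqrt2$.

\section{Algorithm for low-regret recommendations}
\label{sec:algorithm}

For each agent $i$, the moderator keeps a weight $W_i^{(t)}(v)$ on every candidate utility $v\in\K$. We first describe how the weights are used and updated, and then prove the regret bound.

\subsection{Low-regret recommendations}

\paragraph{Generating recommendations.}
Initially $W_i^{(0)}\equiv1$. In round $t$ the moderator forms the guesses
\begin{equation}
\label{eq:guess}
\hat u_i^{(t)}=\int_{\K}v\,W_i^{(t-1)}(v)\,dv\ \in\R^A,\qquad i\in[n],
\end{equation}
and announces any CE of the guessed game. Positive rescaling does not affect equilibria, so there is no need to divide by the total weight.

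\paragraph{Updating the weights.}
After seeing the response, the moderator credits each candidate with the gain it attributes to that response:
\begin{equation}
\label{eq:update}
g_i^{(t)}(v)=\varphi_i^{v}\big(a_i^{(t)},a_i^{\star(t)},\bx^{(t)}\big),
\qquad
W_i^{(t)}(v)=W_i^{(t-1)}(v)\,\big(1+g_i^{(t)}(v)\big).
\end{equation}
The linear function $g_i^{(t)}$ depends only on observed data. It takes values in $[-1,1]$ on $\K$, so the weights stay nonnegative.

\begin{algorithm}[ht]
\caption{Recommendations from a weighted average game}
\label{alg:main}
Set $W_i^{(0)}\equiv1$ on $\K$ for every agent $i$\;
\For{$t=1,2,\dots$}{
Compute $\hat u_1^{(t)},\dots,\hat u_n^{(t)}$ by \eqref{eq:guess}\;
Announce a CE $\bx^{(t)}$ of the game $(\hat u_1^{(t)},\dots,\hat u_n^{(t)})$\;
Recommend $\ba^{(t)}\sim\bx^{(t)}$ and observe $\ba^{\star(t)}$\;
Update the weights of every agent by \eqref{eq:update}\;
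}
\end{algorithm}

\paragraph{Regret bound.}
The guarantee requires no genericity or dominance assumption on the game.

\begin{theorem}
\label{thm:main}
Suppose that \eqref{eq:improving} and \eqref{eq:scale} hold. On every trajectory of Algorithm~\ref{alg:main}, for every agent $i$ and every $T\ge1$,
\[
\sum_{t=1}^T\varphi_i\big(a_i^{(t)},a_i^{\star(t)},\bx^{(t)}\big)\le CM\log_2\big(e(1+T/M)\big).
\]
In particular, with the normalization of \cite{ABWB}, the regret under BR or QR feedback is at most $\sqrt2\,nM\log_2\big(e(1+T/M)\big)$, which is $O(nM\log T)$ for $T\ge2$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

Fix an agent $i$, and write $g_t$ and $W_t$ for $g_i^{(t)}$ and $W_i^{(t)}$. Define
\[
u(\ba)=\frac1C\Big(u_i(\ba)-\min_{a_i'\in A_i}u_i(a_i',\ba_{-i})\Big).
\]
Then $u\in\K$ by \eqref{eq:scale}. The subtracted term cancels in \eqref{eq:incentive}, so the agent's true incentive in round $t$ is $Cr_t$, where $r_t=g_t(u)$. By \eqref{eq:improving}, $r_t\in[0,1]$.

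\paragraph{Step 1: The total weight never grows.}
Since $g_t$ is linear and $\bx^{(t)}$ is a CE of the guessed game,
\[
\int_\K W_t-\int_\K W_{t-1}=\int_\K g_t(v)\,W_{t-1}(v)\,dv=g_t\big(\hat u_i^{(t)}\big)\le0.
\]
Hence $\int_\K W_T\le\int_\K W_0=1$.

\paragraph{Step 2: Regret creates weight near the true utility.}
Let $\theta=M/(M+T)$. The points $v=(1-\theta)u+\theta z$ with $z\in\K$ form a cube of volume $\theta^M$ inside $\K$. At each such point,
\[
1+g_t(v)=(1-\theta)(1+r_t)+\theta\big(1+g_t(z)\big)\ge(1-\theta)\,2^{r_t},
\]
because $g_t(z)\ge-1$ and $1+r\ge2^r$ on $[0,1]$. Multiply over $t$ and integrate over the small cube. As $W_T\ge0$ on the rest of $\K$, Step~1 gives
\[
1\ge\int_\K W_T\ge\theta^M(1-\theta)^T\,2^{\sum_tr_t}.
\]
Therefore
\[
2^{\sum_tr_t}\le(1+T/M)^M(1+M/T)^T\le\big(e(1+T/M)\big)^M.
\]
Taking logarithms and multiplying by $C$ proves the bound for agent $i$. Summing over the agents and taking expectations bounds the regret. \qed

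\begin{remark}[A proof by counting]
If $T$ is known, even the integrals can be dropped. Let $k=T+1$, and replace them by sums over the grid $\{0,\frac1k,\dots,\frac{k-1}k\}^A$. Step~1 shows that no weight ever exceeds $k^M$. Some grid point $v$ has $k(u-v)\in\K$, and for this point $1+g_t(v)\ge1+r_t-\frac1k\ge(1-\frac1k)2^{r_t}$. Hence $2^{\sum_tr_t}\le e(T+1)^M$.
\end{remark}

\begin{remark}[Computation]
Like the algorithm of \cite{ABWB}, Algorithm~\ref{alg:main} needs only centroids of convex bodies and one CE per round. Indeed, the guess \eqref{eq:guess} divided by the total weight is the $v$-component of the centroid of the polytope
\[
\{(v,h)\in\K\times\R^{t-1}:\ 0\le h_s\le1+g_s(v)\text{ for all }s<t\}.
\]
An approximation suffices. An error of at most $1/T$ in each coordinate lets the total weight grow by a factor of at most $1+2/T$ per round, which adds less than $3C$ to the bound for each agent. The polytope contains $[\frac14,\frac34]^A\times[0,\frac12]^{t-1}$ and lies in a cube of side $2$. Random-walk sampling therefore reaches this accuracy with high probability in time polynomial in $M$ and $T$; see \cite{BV}.
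\end{remark}

\begin{remark}[Dependence on the number of agents]
The theorem of \cite{GGKMPS} is stated for unit cutting directions. The joint direction built in \cite{ABWB} can have length $\sqrt{2n}$, so a literal application carries an additional factor of order $\sqrt n$. Treating the agents separately, as above, gives $O(nM\log T)$ with an absolute constant.
\end{remark}

\appendix

\section{Learnability}
\label{app:learnability}

The three statements below are Theorems 4--6 of \cite{ABWB}; see also \cite{MU}. They are not used in Section~\ref{sec:algorithm}.

Each statement concerns one agent at a time, so we drop the index $i$. Let $d=|A_{-i}|$, and let $u(a)=u_i(a,\cdot)\in\R^d$ be the payoff vector of action $a$. Up to positive scaling, the beliefs $y=\bx(a,\cdot)$ range over $\R^d_+$. Two utilities $u$ and $v$ are thus \emph{indistinguishable}
\begin{itemize}
\item[-] under QR feedback if $\langle y,u(b)-u(a)\rangle\ge0\iff\langle y,v(b)-v(a)\rangle\ge0$ for all $a,b$ and $y\in\R^d_+$;
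\item[-] under BR feedback if $BR_u(y)=BR_v(y)$ for all $y\in\R_+^d$, where $BR_v(y)=\arg\max_a\langle y,v(a)\rangle$.
\end{itemize}
They are \emph{equivalent} if there are $\lambda>0$ and $\tau\in\R^d$ with $v(a)=\lambda u(a)+\tau$ for all $a$. A game is \emph{learnable} if, for every agent, each utility indistinguishable from the true one is equivalent to it. The only genericity we use is that each agent's payoff vectors are distinct and no three of them are collinear.

\subsection{Quantal-response feedback}

\begin{proposition}
A generic game in which no action is weakly dominated by another is learnable from QR feedback.
\end{proposition}

\begin{proof}
Let $v$ be indistinguishable from $u$. For $a\ne b$, put $w=u(b)-u(a)$ and $w'=v(b)-v(a)$. The vector $w$ has coordinates of both signs, so $w^\perp$ meets the open positive orthant. At any point $y$ of this intersection, $\langle y,w'\rangle\ge0$, while $\langle y-sw,w'\rangle<0$ for small $s>0$. Hence $\langle y,w'\rangle=0$. These points $y$ form a relatively open subset of $w^\perp$, so $w'=\lambda w$ for some $\lambda$. A belief with $\langle y,w\rangle<0$ shows that $\lambda>0$.

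After replacing $v$ by an equivalent utility, we may therefore assume that $v=u$ at two fixed actions $a$ and $b$. For any other action $c$, the point $v(c)$ lies on the line through $u(a)$ and $u(c)$, and on the line through $u(b)$ and $u(c)$. These lines are distinct, so $v(c)=u(c)$.
\end{proof}

\subsection{Best-response feedback}

\begin{proposition}
Some generic games without weakly dominated actions are not learnable from BR feedback.
\end{proposition}

\begin{proof}
Give agent 2 two actions with distinct payoff vectors, neither dominating the other. Give agent 1 the payoff vectors $(0,3)$, $(2,2)$ and $(2+s,2-2s)$, where $s>0$. They are not collinear, and none dominates another. The three best-response regions in $\R^2_+$ are
\[
\{2y_1\le y_2\},\qquad\{y_2/2\le y_1\le2y_2\},\qquad\{y_1\ge2y_2\},
\]
whatever the value of $s$. The consecutive payoff differences are $(2,-1)$ and $s(1,-2)$, so different values of $s$ give inequivalent utilities.
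\end{proof}

For the characterization, let $\tilde{\mathcal P}_v=\operatorname{conv}\{v(a)\}_a-\R^d_+$. The normal cone of a polyhedron at a point or a nonempty face is the set of directions maximized everywhere on it, and the normal fan is the collection of these cones. We assume that under $u$ every action is the unique best response to some belief, which is the form of non-dominance used in the proof in \cite{ABWB}.

\begin{proposition}
Under this assumption, the points $u(a)$ are exactly the vertices of $\tilde{\mathcal P}_u$. A utility $v$ is indistinguishable from $u$ under BR feedback if and only if there is a polyhedron $Q$ with the same normal fan as $\tilde{\mathcal P}_u$ such that, for each $a$, the point $v(a)$ is the vertex of $Q$ with the same normal cone as $u(a)$.
\end{proposition}

\begin{proof}
For any $v$, a direction $y$ is bounded above on $\tilde{\mathcal P}_v$ exactly when $y\ge0$. It is then maximized on the face
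\[
\operatorname{conv}\{v(a):a\in BR_v(y)\}-\operatorname{cone}\{e_k:y_k=0\},
\]
whose normal cone is $\{z\ge0:BR_v(z)\supseteq BR_v(y),\ \operatorname{supp}z\subseteq\operatorname{supp}y\}$. Thus $BR_v$ determines the normal fan, and every vertex is one of the points $v(a)$. The normal cone at $v(a)$ is $\mathcal R_v(a)=\{y\ge0:a\in BR_v(y)\}$. By assumption each $\mathcal R_u(a)$ has nonempty interior, so each $u(a)$ is a vertex. If $BR_v=BR_u$, it follows that $Q=\tilde{\mathcal P}_v$ has the required properties.

Conversely, let $Q$ be as in the statement and let $y\ge0$. The cones $\mathcal R_u(b)$ cover $\R^d_+$, so some $v(b)$ maximizes $y$ over $Q$. Hence $a\in BR_v(y)$ exactly when $v(a)$ maximizes $y$ over $Q$, that is, when $y\in\mathcal R_u(a)$. So $BR_v=BR_u$.
\end{proof}

\end{document}
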